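# A short proof of the limit theorem for weighted averages of Hill's estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Kim and Lee (2017) estimate the tail exponent of an i.i.d. multivariate sample by integrating the Hill estimators of all convex combinations of the components against a fixed signed measure. They prove a functional limit theorem for this estimator under a uniform second-order tail expansion, convergence of the tail covariances and a power tail for the norm. We give a short proof of their theorem with no additional assumption. It rests on an exact formula for the mean squared error in linearizing the Hill statistic of an exponential sample. This error can be integrated over the convex combinations, so bracketing entropy and empirical process limit theorems are not needed. The differentiability assumption of the original theorem can also be dropped.

**Keywords** Hill's estimator · Multivariate regular variation · Rényi's representation · Functional central limit theorem

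## 1 Introduction

When all convex combinations of a heavy-tailed random vector share one tail exponent, each of them supplies an estimator of the type introduced by Hill (1975), and it is natural to pool these estimators. Finite averages are studied by Dematteo and Clémençon (2016) and Daouia et al. (2021). Kim and Lee (2017) allow an arbitrary signed weight measure on the simplex and obtain a Gaussian limit, uniformly in a parameter that scales the tail sample fraction. Their proof is the only one of the full theorem that we know. It first establishes weak convergence uniformly over the simplex, by constructing brackets for two tail empirical processes and then inverting one of them to control the random thresholds. This takes nine lemmas, proved in a supplement, and three propositions. Einmahl and Lin (2006) likewise use a tail empirical process to handle a continuum of estimators for random continuous functions.

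For finitely many Hill estimators a simpler route is known. Stupfler (2019), whose work is the closest to ours in method, replaces the random thresholds by deterministic ones and then applies Lyapunov's theorem and the Cramér–Wold device; see Hsing (1991) for an earlier use of deterministic thresholds and Daouia et al. (2026) for heterogeneous data. However, remainders that are $o_P(1)$ for each convex combination need not have an $o_P(1)$ integral. In this note we overcome that obstacle by computing the second moment of the remainder exactly, after transforming each combination to the exponential scale. On this scale the Hill statistic is a random walk in the number of order statistics. This classical consequence of Rényi (1953) (cf. Mason 1982; Boucheron and Thomas 2015) reduces tightness to Doob's inequality. Each error is thus bounded in mean for one combination at a time and then integrated. The general idea of treating integral functionals through moment bounds is also known; see Cremers and Kadelka (1986).

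Section 2 states the theorem and the identity behind its proof. Section 3 discusses the scope of the method, and Sect. 4 contains all the proofs.

## 2 Main result

Let $\boldsymbol U,\boldsymbol U_1,\boldsymbol U_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$, and let
$$\mathbb S=\{\lambda\in[0,1]^d:\lambda_1+\cdots+\lambda_d=1\}.$$
For $\lambda\in\mathbb S$, write $U^{(\lambda)}=\lambda'\boldsymbol U$ and $U_i^{(\lambda)}=\lambda'\boldsymbol U_i$. Denote the distribution function of $U^{(\lambda)}$ by $F_\lambda$, and put $\bar F_\lambda=1-F_\lambda$ and $b_\lambda(x)=\inf\{z:F_\lambda(z)\ge1-1/x\}$. The order statistics of $U_1^{(\lambda)},\ldots,U_n^{(\lambda)}$ are $U_{(1)}^{(\lambda)}\ge\cdots\ge U_{(n)}^{(\lambda)}$. Fix $0<\underline y<1<\bar y<\infty$, put $T=\mathbb S\times[\underline y,\bar y]$, and take integers $k=k_n$ with
$$k\to\infty,\qquad k/n\to0. \tag{1}$$

Let $\Gamma$ be the set of signed Borel measures $\varphi$ on $\mathbb S$ with $\varphi(\mathbb S)=1$. The total variation measure $|\varphi|$ is then finite. Hill's estimator and its weighted average are
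$$\mathrm H_n(\lambda,y)=\frac1{yk}\sum_{i=1}^{\lfloor yk\rfloor}\log\frac{U_{(i)}^{(\lambda)}}{U_{(\lfloor yk\rfloor+1)}^{(\lambda)}},\qquad \mathrm H_n(\varphi,y)=\int_{\mathbb S}\mathrm H_n(\lambda,y)\,\varphi(\mathrm d\lambda).$$
By Lemma 2 below, with probability tending to one all the order statistics appearing here are positive. Outside that event the estimators may be given any value.

We work under the following conditions, in which $\alpha>0$.

**A1** Each $F_\lambda$ is continuous and, uniformly in $\lambda\in\mathbb S$,
$$\bar F_\lambda(x)=C_\lambda x^{-\alpha}\{1+(D_\lambda+o(1))x^{\gamma_\lambda}\}\qquad\text{as }x\to\infty.$$
Here $C_\lambda>0$ is Lipschitz in $\lambda$, $\gamma_\lambda<0$, and $|\gamma_\lambda|$ and $|D_\lambda|$ are bounded away from zero and infinity. For each $\lambda$, the limit $M_\lambda=\lim_n\sqrt k\,\{b_\lambda(n/k)\}^{\gamma_\lambda}$ exists and is finite.

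**A2** For $\tau=(\lambda,y)\in T$, put
$$x_n(\tau)=y^{-1/\alpha}b_\lambda(n/k),\qquad Y_n(\tau)=\log\max\{U^{(\lambda)}/x_n(\tau),1\}.$$
For all $\tau,\tau'\in T$, the following limits exist and are finite:
$$\begin{aligned}
\mathrm c_1(\tau,\tau')&=\lim_n\frac nk P(Y_n(\tau)>0,\ Y_n(\tau')>0),\\
\mathrm c_2(\tau,\tau')&=\lim_n\frac{n\alpha^2}k\mathrm E\{Y_n(\tau)Y_n(\tau')\},\\
\mathrm c_3(\tau,\tau')&=\lim_n\frac{n\alpha}k\mathrm E\{Y_n(\tau)\mathrm I(Y_n(\tau')>0)\}.
\end{aligned}$$

**A3** As $x\to\infty$, $x^\alpha P(|\boldsymbol U|>x)\to C$ for some $C\in(0,\infty)$.

Let $\mathrm G$ be a centered Gaussian process on $T$ with covariance
$$\mathrm V(\tau,\tau')=\alpha^{-2}\{\mathrm c_1(\tau,\tau')+\mathrm c_2(\tau,\tau')-\mathrm c_3(\tau,\tau')-\mathrm c_3(\tau',\tau)\},$$
and define the bias function
$$\beta(\lambda,y)=\frac{y^{1-\gamma_\lambda/\alpha}\gamma_\lambda M_\lambda D_\lambda}{\alpha(\alpha-\gamma_\lambda)}.$$
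We write $\rightsquigarrow$ for weak convergence in the space $\ell^\infty([\underline y,\bar y])$ of bounded functions with the supremum norm.

**Theorem 1** *Suppose that* (1) *and* **A1**–**A3** *hold. Then $\beta$ is bounded and Borel, and $\mathrm G$ has a continuous version. With this version, for every $\varphi\in\Gamma$,*
$$y\sqrt k\left\{\mathrm H_n(\varphi,y)-\frac1\alpha\right\}\rightsquigarrow\int_{\mathbb S}\mathrm G(\lambda,y)\,\varphi(\mathrm d\lambda)+\int_{\mathbb S}\beta(\lambda,y)\,\varphi(\mathrm d\lambda)\quad\text{in }\ell^\infty([\underline y,\bar y]).$$

*Remark 1* This contains Theorem 1 of Kim and Lee (2017). They assume in addition that $\boldsymbol U$ is multivariate regularly varying, that the $o(1)$ term in **A1** has a derivative that is uniformly $o(1/x)$, and that the bias is integrable. We do not use the first two assumptions, and the third holds automatically.

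*Remark 2* The central step is as follows. In a standard exponential sample, let $S_m$ be the sum of the excesses over the $(m+1)$th largest value. Let $N$ be the number of values above a fixed level, and let $L$ be the sum of the excesses over that level minus $N$. Lemma 1 shows that
$$\mathrm E(S_m-m-L)^2=\mathrm E|N-m|.$$
For $m=\lfloor yk\rfloor$ and a level with $\mathrm EN\sim yk$, the right-hand side is $o(k)$. Thus $S_m-m$ can be replaced by the i.i.d. sum $L$ without any limit theorem for the fluctuations of the random threshold.

## 3 Conclusion and discussion

The limit theorem for the weighted average follows from Rényi's representation, Lyapunov's theorem and Doob's inequality, combined through Fubini's theorem. The only tightness argument concerns the scalar $y$. Condition **A3** and the Lipschitz property of $C_\lambda$, as opposed to its continuity, serve only to give $\mathrm G$ continuous paths.

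On the way to their theorem, Kim and Lee (2017, Proposition 3) also state weak convergence of the unintegrated process in $\ell^\infty(T)$. Our argument bypasses that intermediate statement and does not reprove it.

## 4 Proofs

### 4.1 Preliminary results

Throughout, (1) and **A1**–**A3** are in force and $n$ is large. The letter $K$ denotes finite constants that do not depend on $n$, $\lambda$ or $y$. Besides Lyapunov's theorem and Doob's inequality, we use three textbook facts.

**(R)** Let $\xi_{(1)}\ge\cdots\ge\xi_{(n)}$ be the order statistics of $n$ independent standard exponential variables, and put $\xi_{(n+1)}=0$. Then $j(\xi_{(j)}-\xi_{(j+1)})$, $1\le j\le n$, are independent standard exponential variables (Rényi 1953). Their partial sums are
$$S_m=\sum_{i=1}^m(\xi_{(i)}-\xi_{(m+1)}),\qquad 1\le m\le n. \tag{2}$$

**(K)** A centered Gaussian process $G$ on a compact convex subset of a Euclidean space has a continuous version if $\mathrm E\{G(\tau)-G(\tau')\}^2\le K|\tau-\tau'|^\kappa$ for some $\kappa>0$. This is Kolmogorov's criterion (Kallenberg 2002, Theorem 3.23).

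**(W)** Divide $[\underline y,\bar y]$ into $J$ equal intervals, and let $w_J(f)$ be the largest oscillation of $f$ over one of them. Suppose that processes $Z_n$ with bounded paths converge in finite-dimensional distributions to a continuous process $Z$, and that $\lim_J\limsup_n\mathrm Ew_J(Z_n)=0$. Then $Z_n\rightsquigarrow Z$ (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.6).

Put $g(z)=(z-1)\mathrm I(z>0)$. For a standard exponential $\xi$ and $t\ge0$, lack of memory gives
$$\mathrm Eg(\xi-t)=0,\qquad \mathrm Eg(\xi-t)^2=e^{-t},\qquad \mathrm Eg(\xi-t)^4=9e^{-t}. \tag{3}$$

**Lemma 1** *Let $\xi_1,\ldots,\xi_n$ be independent standard exponential variables, $1\le m<n$ and $t\ge0$. Put $N=\sum_i\mathrm I(\xi_i>t)$ and $L=\sum_ig(\xi_i-t)$. Then*
$$\mathrm E(S_m-m-L)^2=\mathrm E|N-m|.$$

*Proof* Let $\mathcal G$ be the $\sigma$-field recording which $\xi_i$ exceed $t$, together with the values of the others. Given $\mathcal G$, the $N$ excesses over $t$ are independent standard exponential variables, and $L$ is their centered sum. Hence $\mathrm E(L\mid\mathcal G)=0$ and $\mathrm E(L^2\mid\mathcal G)=N$.

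On $\{N\le m\}$, the threshold $\xi_{(m+1)}$ is $\mathcal G$-measurable, and each excess enters both $S_m$ and $L$ with coefficient one. So $S_m-L$ is $\mathcal G$-measurable there, and $\mathrm E\{(S_m-m)L\mid\mathcal G\}=N$.

On $\{N>m\}$, apply (R) to the $N$ excesses. It represents $S_m-m$ and $L$ as the $m$th and $N$th partial sums of one sequence of conditionally independent, centered variables of variance one. So $\mathrm E\{(S_m-m)L\mid\mathcal G\}=m$.

Since $\mathrm E(S_m-m)^2=m$ by (R), we obtain
$$\mathrm E(S_m-m-L)^2=m+\mathrm EN-2\,\mathrm E\min(N,m)=\mathrm E|N-m|.\qquad\square$$

Lemma 1 can also be viewed as the usual isometry for the counting process martingale $s\mapsto\sum_i\{\mathrm I(\xi_i\le s)-\min(\xi_i,s)\}$ (cf. Aalen 1978), taken between the times $t$ and $\xi_{(m+1)}$.

We next record some consequences of **A1**. Put $\rho_\lambda=-\gamma_\lambda/\alpha$ and $r_\lambda(x)=\log\{x^\alpha\bar F_\lambda(x)/C_\lambda\}$, so that
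$$\alpha\log x=-\log\bar F_\lambda(x)+\log C_\lambda+r_\lambda(x),\qquad x>0. \tag{4}$$
As $x\to\infty$, uniformly in $\lambda$,
$$r_\lambda(x)=(D_\lambda+o(1))x^{\gamma_\lambda}=(D_\lambda+o(1))\{\bar F_\lambda(x)/C_\lambda\}^{\rho_\lambda}. \tag{5}$$
We have $\bar F_\lambda(b_\lambda(n/k))=k/n$, while $\inf_\lambda\bar F_\lambda(x)>0$ for every $x$. Hence $b_\lambda(n/k)\to\infty$ uniformly. It follows that, for each $z>0$ and uniformly in $\tau=(\lambda,y)\in T$,
$$x_n(\tau)\sim\left(\frac{C_\lambda n}{yk}\right)^{1/\alpha},\qquad\frac nk\bar F_\lambda(zx_n(\tau))\to yz^{-\alpha}. \tag{6}$$

As no $U^{(\lambda)}$ has atoms, $\bar F_\lambda(x)$ is jointly continuous in $(\lambda,x)$ by dominated convergence. In particular, $b_\lambda(n/k)$ has closed sublevel sets and is Borel in $\lambda$. Together with part (i) of the next lemma, this gives the measurability needed for Fubini's theorem below.

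**Lemma 2** (i) *The functions $\gamma_\lambda$ and $D_\lambda$ are continuous. The quantities $a_n(\lambda)=\sqrt k\{k/(nC_\lambda)\}^{\rho_\lambda}$ satisfy $a_n(\lambda)\le K$ and $a_n(\lambda)\to M_\lambda$. In particular, $\beta$ is bounded and Borel.*

(ii) *Let $\bar m=\lfloor\bar yk\rfloor$. For every $x>0$, $P(\inf_\lambda U^{(\lambda)}_{(\bar m+1)}\ge x)\to1$.*

*Proof* (i) By (5), $\gamma_\lambda$ is the uniform limit of the continuous functions $\log|r_\lambda(x)|/\log x$, and $D_\lambda$ is the uniform limit of $x^{-\gamma_\lambda}r_\lambda(x)$. So both are continuous. The convergence of $a_n(\lambda)$ follows from (6) with $y=1$. If $\lambda_0$ minimizes $\rho_\lambda$, then $a_n(\lambda)\le Ka_n(\lambda_0)$, and the latter sequence converges.

(ii) Given $\lambda$, choose $R$ such that $P(U^{(\lambda)}>x+1,\ |\boldsymbol U|\le R)>0$. Since $\bar m=o(n)$, the law of large numbers shows that, with probability tending to one, more than $\bar m$ observations satisfy these two inequalities. Each such observation has $U_i^{(\mu)}>x$ whenever $|\mu-\lambda|<1/R$. Finitely many of these neighborhoods cover $\mathbb S$. $\square$

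### 4.2 Weak convergence of the averaged random walk

For each $\lambda$, the variables
$$\xi_i(\lambda)=-\log\bar F_\lambda(U_i^{(\lambda)}),\qquad i=1,\ldots,n,$$
are independent and standard exponential. Form $S_m(\lambda)$ from them as in (2), and set
$$R_n(\lambda,y)=\frac{S_{\lfloor yk\rfloor}(\lambda)-\lfloor yk\rfloor}{\sqrt k},\qquad Z_n(y)=\int_{\mathbb S}R_n(\lambda,y)\,\varphi(\mathrm d\lambda).$$
For $\tau=(\lambda,y)$, we will apply Lemma 1 at the level $t_n(\tau)=-\log\bar F_\lambda(x_n(\tau))$. The summands of $L$ are then
$$\eta_{n,i}(\tau)=g(\xi_i(\lambda)-t_n(\tau)).$$
Write $\eta_n(\tau)$ for the same function of $\boldsymbol U$. By (3) and (6),
$$\mathrm E\eta_n(\tau)=0,\qquad\mathrm E\eta_n(\tau)^2+\mathrm E\eta_n(\tau)^4\le Kk/n. \tag{7}$$

The next lemma identifies the limit. Its second part is needed only to read $\int\mathrm G\,\mathrm d\varphi$ as a pathwise integral, and it borrows the truncation of $|\boldsymbol U|$ from Kim and Lee (2017).

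**Lemma 3** (i) *For $\tau,\tau'\in T$, $(n/k)\mathrm E\{\eta_n(\tau)\eta_n(\tau')\}\to\alpha^2\mathrm V(\tau,\tau')$.*

(ii) *The process $\mathrm G$ has a continuous version.*

*Proof* (i) By **A2**, the assertion holds with $\psi_n=\alpha Y_n-\mathrm I(Y_n>0)$ in place of $\eta_n$. By (4), almost surely,
$$\psi_n(\tau)-\eta_n(\tau)=\{r_\lambda(U^{(\lambda)})-r_\lambda(x_n(\tau))\}\,\mathrm I(U^{(\lambda)}>x_n(\tau)).$$
By (5) and (6), the second and fourth moments of this difference are $o(k/n)$. Now use (7) and the Cauchy–Schwarz inequality.

(ii) Put $Q_n(\tau)=U^{(\lambda)}/x_n(\tau)$. By (6), the vector $(n/k)^{1/\alpha}\lambda/x_n(\tau)$ converges to $(y/C_\lambda)^{1/\alpha}\lambda$, which is a Lipschitz function of $\tau$. Let $K_0$ exceed its Lipschitz constant. Fix $\tau\ne\tau'$ with $\epsilon=(K_0|\tau-\tau'|)^{1/2}<1/2$, and let $A_n=\{|\boldsymbol U|>(n/k)^{1/\alpha}/\epsilon\}$. For large $n$, outside $A_n$ we have $|Q_n(\tau)-Q_n(\tau')|\le\epsilon$, and therefore
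$$|\psi_n(\tau)-\psi_n(\tau')|\le\alpha\epsilon\,\mathrm I(Q_n(\tau)>1/2)+\mathrm I(|Q_n(\tau)-1|\le\epsilon).$$
By (6), the second moment of the right-hand side is eventually at most $K\epsilon k/n$. On $A_n$, use the Cauchy–Schwarz inequality with $\mathrm E\psi_n^4\le Kk/n$ and $(n/k)P(A_n)\to C\epsilon^\alpha$, the latter by **A3**. Altogether,
$$\alpha^2\mathrm E\{\mathrm G(\tau)-\mathrm G(\tau')\}^2=\lim_n\frac nk\mathrm E\{\psi_n(\tau)-\psi_n(\tau')\}^2\le K(\epsilon+\epsilon^{\alpha/2}).$$
The bound also holds for $\epsilon\ge1/2$, because $\mathrm V$ is bounded by (i) and (7). Hence (K) applies. $\square$

**Proposition 1** *We have $Z_n\rightsquigarrow Z$, where $Z(y)=\alpha\int_{\mathbb S}\mathrm G(\lambda,y)\,\varphi(\mathrm d\lambda)$.*

*Proof* By Lemma 3(ii), $Z$ is a continuous centered Gaussian process.

Fix $y$. The number $N$ of the $\xi_i(\lambda)$ above $t_n(\lambda,y)$ is binomial, and $\mathrm EN/k\to y$ uniformly in $\lambda$ by (6). Lemma 1 gives
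$$\mathrm E\left\{R_n(\lambda,y)-\frac1{\sqrt k}\sum_{i=1}^n\eta_{n,i}(\lambda,y)\right\}^2\le\frac{\sqrt{\mathrm EN}+|\mathrm EN-\lfloor yk\rfloor|}k\to0$$
uniformly in $\lambda$. Integrating the mean absolute error against $|\varphi|$, we get
$$Z_n(y)=\frac1{\sqrt k}\sum_{i=1}^n\zeta_{n,i}(y)+o_P(1),\qquad\zeta_{n,i}(y)=\int_{\mathbb S}\eta_{n,i}(\lambda,y)\,\varphi(\mathrm d\lambda).$$
The processes $\zeta_{n,1},\ldots,\zeta_{n,n}$ are i.i.d. and centered. By (7) and Minkowski's inequality, $nk^{-2}\mathrm E\zeta_{n,1}(y)^4\le K/k\to0$. By (7), Lemma 3(i) and bounded convergence,
$$\frac nk\mathrm E\{\zeta_{n,1}(y)\zeta_{n,1}(y')\}\to\alpha^2\iint\mathrm V((\lambda,y),(\mu,y'))\,\varphi(\mathrm d\lambda)\varphi(\mathrm d\mu)=\mathrm E\{Z(y)Z(y')\}.$$
Lyapunov's theorem and the Cramér–Wold device now give convergence of the finite-dimensional distributions.

By (R), for each $\lambda$ the sequence $S_m(\lambda)-m$ is a random walk with centered standard exponential steps. A sum of $j$ such steps has fourth moment $3j^2+6j\le9j^2$. Applying Doob's $L^4$ inequality on each of the $J$ intervals in (W) and summing, we find
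$$\mathrm Ew_J(R_n(\lambda,\cdot))^4\le KJ(J^{-1}+k^{-1})^2,$$
with $K$ independent of $J$. Since $w_J(Z_n)\le\int w_J(R_n(\lambda,\cdot))\,|\varphi|(\mathrm d\lambda)$, it follows that $\limsup_n\mathrm Ew_J(Z_n)\le KJ^{-1/4}$. Hence (W) applies. $\square$

### 4.3 The proof of Theorem 1

It remains to account for the term $r_\lambda$ in (4). Choose $x_0>0$ such that the last $o(1)$ in (5) is at most one in absolute value for all $x\ge x_0$ and all $\lambda$. Let
$$\Omega_n=\left\{\inf_\lambda U^{(\lambda)}_{(\bar m+1)}\ge x_0\right\},$$
so that $P(\Omega_n)\to1$ by Lemma 2(ii). On $\Omega_n$, define
$$B_n(\lambda,y)=\frac1{\sqrt k}\sum_{i=1}^{\lfloor yk\rfloor}\left\{r_\lambda(U^{(\lambda)}_{(i)})-r_\lambda(U^{(\lambda)}_{(\lfloor yk\rfloor+1)})\right\}$$
and $e_n(\lambda)=\sup_{\underline y\le y\le\bar y}|B_n(\lambda,y)-\alpha\beta(\lambda,y)|$. Outside $\Omega_n$, put $e_n(\lambda)=0$.

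**Lemma 4** *We have $\mathrm E\int_{\mathbb S}e_n(\lambda)\,|\varphi|(\mathrm d\lambda)\to0$.*

*Proof* Fix $\lambda$. For $0\le s\le\bar y$, put
$$v_n(s)=\frac nk\bar F_\lambda(U^{(\lambda)}_{(\lfloor sk\rfloor+1)})\quad\text{and, on }\Omega_n,\quad h_n(s)=\sqrt k\,r_\lambda(U^{(\lambda)}_{(\lfloor sk\rfloor+1)}).$$
The moments of uniform order statistics give, for each integer $q\ge1$,
$$\mathrm Ev_n(s)^q=\prod_{j=1}^q\frac{n(\lfloor sk\rfloor+j)}{k(n+j)}\to s^q. \tag{8}$$
Thus $v_n(s)\to s$ in probability. The convergence is uniform in $s$, because $v_n$ is monotone and the limit is continuous. By (5) and Lemma 2,
$$h_n(s)=(D_\lambda+o_P(1))\,a_n(\lambda)\,v_n(s)^{\rho_\lambda}\to D_\lambda M_\lambda s^{\rho_\lambda}$$
in probability, uniformly in $s$. Consequently,
$$B_n(\lambda,y)=\int_0^y\{h_n(s)-h_n(y)\}\,\mathrm ds\to-\frac{\rho_\lambda}{1+\rho_\lambda}D_\lambda M_\lambda y^{1+\rho_\lambda}=\alpha\beta(\lambda,y)$$
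in probability, uniformly in $y$. That is, $e_n(\lambda)\to0$ in probability.

Take an integer $q\ge\sup_\lambda\rho_\lambda$. The choice of $x_0$ and Lemma 2(i) give $e_n(\lambda)\le K\{1+v_n(\bar y)^q\}$. The moments in (8) do not depend on $\lambda$, so $\mathrm Ee_n(\lambda)^2\le K$. Hence $\mathrm Ee_n(\lambda)$ is bounded and, by uniform integrability, tends to zero for each $\lambda$. Fubini's theorem and bounded convergence finish the proof. $\square$

*Proof of Theorem 1* The assertions about $\beta$ and $\mathrm G$ are Lemmas 2(i) and 3(ii). The map $x\mapsto-\log\bar F_\lambda(x)$ is nondecreasing, so it carries the order statistics of the $U_i^{(\lambda)}$ to those of the $\xi_i(\lambda)$. On $\Omega_n$, identity (4) therefore gives, for all $(\lambda,y)\in T$,
$$\alpha y\sqrt k\left\{\mathrm H_n(\lambda,y)-\frac1\alpha\right\}=R_n(\lambda,y)+B_n(\lambda,y)+\frac{\lfloor yk\rfloor-yk}{\sqrt k}.$$
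Integrate against $\varphi$. By Lemma 4 and $P(\Omega_n)\to1$,
$$y\sqrt k\left\{\mathrm H_n(\varphi,y)-\frac1\alpha\right\}=\frac{Z_n(y)}\alpha+\int_{\mathbb S}\beta(\lambda,y)\,\varphi(\mathrm d\lambda)+o_P(1)$$
uniformly in $y\in[\underline y,\bar y]$. The theorem follows from Proposition 1 and Slutsky's lemma. $\square$
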